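# Push, Pop, Wait: The Parallel Cost of Feedback in Neural Stacks

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaStack trains a stack in parallel by choosing every action from the layer's input. A pushdown automaton also looks at the top of its stack. We determine the cost of this feedback when the controller is a black box on polynomially many tokens. Running $n$ steps in $D\le n/304$ parallel rounds takes $n^2/D$ controller calls, up to a factor $O(\log^2 n)$, whatever other computation is allowed. Without feedback, even the superposition stack of Joulin and Mikolov can be evaluated and differentiated to inverse-polynomial accuracy with near-linear work and polylogarithmic depth, in exact arithmetic. Finally, a few extra layers cannot replace feedback, even for a known two-state controller. For one real-time deterministic context-free language, rounding-tolerant DeltaStack networks of polylogarithmic width and precision need $\Omega(\log n/\log\log n)$ layers, for any stack size.

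## 1. Introduction

A linear attention layer can be run token by token or over the whole sequence in parallel, at about the same total cost. Finite automata have the same property (Ladner & Fischer, 1980). Nguyen et al. (2026) ask for a memory that keeps this property while capturing hierarchical structure, and they propose DeltaStack. They prove that it recognizes bounded-depth Dyck languages and leave open the full class of deterministic context-free languages (DCFLs).

**The Feedback Gap.** DeltaStack departs from the stack RNN of Joulin & Mikolov (2015) in two ways. It replaces a superposition of stacks by one memory with a moving pointer, and it computes its actions without reading that memory. A parser, by contrast, consults its stack to decide whether to shift or reduce. We call a stack *closed-loop* if its actions depend on its top element, and *open-loop* if they depend only on the layer's input.

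**The Challenge of Work-Efficient Stacks.** Every DCFL can be recognized in polylogarithmic parallel time. The classical algorithms spend at least quadratic work, however, which forfeits the advantage over softmax attention. We ask which of DeltaStack's two departures is needed to have low depth and near-linear work together.

**Our Approach.** We hide a random permutation network inside a closed-loop stack, so that running ahead requires following almost every lane of the network. For the open-loop superposition stack, we show that a random walk has few near misses with a boundary before it hits it. This lets us skip most of its steps in large blocks.

We prove three results:

- **The Cost of Feedback:** With black-box access to the controller, a closed-loop stack needs $\Omega(n^2/(D\log^2 n))$ calls in $D\le n/304$ rounds, and $O(n^2/D)$ calls suffice (Theorem 4.1). In this model, near-linear work forces near-linear depth.

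- **Parallel Superposition:** The open-loop superposition stack and its gradients can be approximated with near-linear work and polylogarithmic depth, in exact arithmetic (Theorem 4.4).

- **Depth of DeltaStack:** Rounding-tolerant DeltaStack networks of polylogarithmic width and precision need $\Omega(\log n/\log\log n)$ layers to simulate one fixed real-time pushdown automaton (Theorem 4.6).

## 2. Related work

**Parallel Stacks.** Stack attention evaluates the superposition stack in quadratic time (DuSell & Chiang, 2024). FFT methods for linear stencils with a boundary achieve near-linear work, with depth linear in the number of time steps (Ahmad et al., 2021). We know of no earlier algorithm for this stack with both near-linear work and polylogarithmic depth. Ours borrows the idea of long safe jumps from walk-on-spheres (Muller, 1956). Its analysis uses the near shift-invariance of binomial noise, familiar from differential privacy (Dwork et al., 2006).

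**Parallelizing Recurrences.** DCFLs can be recognized in time $O(\log n)$ with polynomially many processors (Klein & Reif, 1988), and in time $O(\log^2 n)$ with $n^2$ processors (Chytil et al., 1991). Nonlinear recurrences are parallelized in practice by evaluating the update at guessed states (Lim et al., 2024). Oracle lower bounds on parallel rounds are well established (Chung, Ho & Sun, 2020; Anari et al., 2024). The usual hash-chain argument needs unguessable states, whereas the top of our stack is one of $n$ known tokens. We use instead a resampling argument and a counting step from monotonicity testing (Ergün et al., 2000).

**Depth Lower Bounds.** Chen et al. (2024) prove unconditional bounds of order $\log\log n$ layers for decoder-only Transformers on function composition, and Ye et al. (2026) extend their method to hybrids. Zubić et al. (2026) treat state-space models with small states. None of these models has a growing stack. Some DCFLs defeat every real-time multitape machine (Rosenberg, 1967), but that argument says nothing about real-time pushdown automata. The closest precursor of Theorem 4.6 is Vitányi's (1985) lower bound for simulating a stack on one oblivious tape. We combine crossing sequences (Hennie, 1965), the inner-product extractor (Chor & Goldreich, 1988) and round elimination (Miltersen et al., 1998).

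## 3. Background

### 3.1. The Superposition Stack

Let $\alpha_t$ be a distribution on $\{\text{push},\text{no-op},\text{pop}\}$ and let $\mathbf v_t\in\mathbb R^d$. Starting from $V_0=0$, the superposition stack computes
$$V_t[i]=\alpha_t^{\rm push}V_{t-1}[i-1]+\alpha_t^{\rm noop}V_{t-1}[i]+\alpha_t^{\rm pop}V_{t-1}[i+1]\qquad(i\ge1),\tag{1}$$
where $V_{t-1}[0]$ stands for $\mathbf v_t$. Its reading is $V_t[1]$. In stack attention, $\alpha_t$ and $\mathbf v_t$ come from the previous layer, so the stack is open-loop.

### 3.2. DeltaStack

A DeltaStack head has a pointer $\pi_t=\pi_{t-1}+\alpha_t^{\rm push}-\alpha_t^{\rm pop}$ and a probability vector $\phi_t[i]\propto e^{-\gamma|i-\pi_t|}$ on $s\ge2$ slots. From $\mathbf J_0=0$ and $\mathbf S_0=0$ it computes
$$\mathbf J_t=\mathbf J_{t-1}(\mathbf I-\alpha_t^{\rm pop}\phi_{t-1}\phi_{t-1}^\top)(\mathbf I-\alpha_t^{\rm push}\phi_t\phi_t^\top)+\alpha_t^{\rm push}\mathbf v_t\phi_t^\top,\tag{2}$$
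$$\mathbf S_t=\mathbf S_{t-1}(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)+\beta_t(\mathbf v_t-\mathbf J_{t-1}\phi_{t-1})\mathbf k_t^\top,\tag{3}$$
and it outputs $\mathbf S_t\mathbf q_t$. Here $\|\mathbf k_t\|_2\le1$ and $\beta_t\in[0,2]$.

A network has $L$ layers of $H$ heads of dimension $d$, and hidden vectors of dimension $Hd$. Its position-wise maps are arbitrary and may depend on the position. Head inputs may use the last four hidden vectors, which covers short convolutions.

*Precision $p$* means that hidden vectors and head inputs have entries in $2^{-p}\mathbb Z\cap[-2^p,2^p]$. Equations (2) and (3) are over the reals. The network *robustly decides* a word if it answers correctly under every perturbation of the head outputs by at most $2^{-p}$ per coordinate.

## 4. Methodology

### 4.1. Closed-loop stacks

Let $\mathcal X$ be a finite token set. A *controller* is a map
$$f:\mathcal X\times(\mathcal X\cup\{\bot\})\to\{\text{push},\text{pop},\text{no-op}\}.$$
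On input $x_1,\dots,x_n$, step $t$ performs the action $f(x_t,\text{top})$. A push stores $x_t$. The empty stack has top $\bot$, and popping it does nothing. This is DeltaStack's stack with hard actions and a hard pointer, except that the action may use the previous reading.

A *$(W,D)$-algorithm* receives the input and evaluates $f$ at no more than $W$ points in $D$ rounds. Each round's points depend only on earlier answers, the input and random coins. All other computation is free. The algorithm may also receive $S$ bits of *advice* that depend on $f$ but not on the input, such as trained weights. It is *correct* if, for every controller and input, it outputs the final top with probability at least $2/3$.

### 4.2. Superposition as a random walk

Let the $\xi_t$ be independent, equal to $-1,0,1$ with probabilities $\alpha_t^{\rm push},\alpha_t^{\rm noop},\alpha_t^{\rm pop}$. A particle at time $t$ and height $i$ moves to time $t-1$ and height $i+\xi_t$. If this height is $0$, it collects $\mathbf v_t$ and stops. By (1), $V_t[i]$ is the expected reward of a particle started at $(t,i)$.

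### 4.3. An automaton with a conditional pop

The automaton $\mathcal A$ has a binary stack and a state $q\in\{0,1\}$, initially $0$. It accepts if $q=1$ at the end. Popping the empty stack returns $0$.

| Letter | Effect |
|---|---|
| `0`, `1` | push that bit |
| `d` | pop |
| `x` | pop, and add the popped bit to $q$ modulo 2 |
| `c` | pop if $q=1$ |
| `z` | set $q=0$ |

It makes one move per letter, so its language is a real-time DCFL.

### 4.4. Theory

#### 4.4.1. THE COST OF FEEDBACK

**Theorem 4.1.** *Let $1\le D\le n/304$.*

1. *There is a correct $(5n^2/D,\,D)$-algorithm without advice.*
2. *If $|\mathcal X|\ge n$, every correct $(W,D)$-algorithm without advice satisfies*
$$W=\Omega\!\left(\frac{n^2}{D\,\log n\,\log 2D}\right).$$
3. *The same lower bound holds with $S\ge1$ bits of advice if $|\mathcal X|\ge2000Sn^3$.*

**Corollary 4.2.** *Let $|\mathcal X|\ge2000Sn^3$. Consider an $L$-layer architecture with $S$ bits of parameters and arbitrary mixing across positions, in which each layer makes one round of at most $H$ controller calls per token. If it can reproduce the closed-loop stack of every controller, then $HL^2=\Omega(n/\log^2n)$.*

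*Proof.* The claim is immediate if $L>n/304$. Otherwise apply Theorem 4.1 with $D=L$ and $W=nHL$. $\square$

*Remark* 4.3. Theorem 4.1 is proved in Appendix A. It separates closed-loop stacks from two simpler memories:

- **Finite Automata:** An automaton with $Q$ states needs only $Qn$ calls in one round, for any token set. Adding a stack to a stateless controller raises this to nearly $n^2$.
- **Open-Loop Stacks:** These need $n$ calls in one round. Hence, for black-box controllers, removing feedback was necessary for work-efficient parallel evaluation.

#### 4.4.2. OPEN-LOOP SUPERPOSITION

We measure work and depth on a PRAM with exact real arithmetic.

**Theorem 4.4.** *Let $0<\varepsilon<1$ and $\ell=\log_2(2n/\varepsilon)$. Given $\alpha_1,\dots,\alpha_n$ and $\mathbf v_1,\dots,\mathbf v_n\in[-1,1]^d$, a deterministic algorithm computes all readings of (1) within $\varepsilon$ per coordinate, with work $O(nd\ell^8)$ and depth $O(\ell^7)$.*

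*If each $\alpha_t$ is a softmax of logits, vector–Jacobian products with respect to the logits and values take the same work and depth $O(\ell^7\log(2nd\ell))$. They are computed for a Jacobian that is entrywise within $\varepsilon$ of the true one.*

*Remark* 4.5. The proof is in Appendix B. Asymptotically, then, superposition is no obstacle to work-efficient parallel training.

#### 4.4.3. A REAL-TIME DCFL

**Theorem 4.6.** *If a DeltaStack network of precision $p$ robustly decides the language of $\mathcal A$ on all words of length $n$, then*
$$L=\Omega\!\left(\frac{\log n}{\log(Hdp\log n)}\right),$$
*whatever its stack sizes $s$ and sharpness parameters $\gamma$.*

*Remark* 4.7. The proof is in Appendix C. No oracle is involved, and the network may be designed for $\mathcal A$ and $n$. In particular, constant depth requires $Hdp=n^{\Omega(1)}$.

## 5. Discussion and Limitations

**Black-Box Access.** Theorem 4.1 counts controller calls, and its token set grows with $n$. It does not give a quadratic circuit lower bound for any fixed DCFL. For a fixed language we prove only Theorem 4.6, and we have no matching upper bound.

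**Scale and Constants.** The logarithmic factors in Theorem 4.4 are large. We report no experiments and claim no speedup at present sequence lengths.

**Hybrid Architectures.** Corollary 4.2 allows softmax attention, but Theorem 4.6 does not. We leave open whether hybrids need nearly logarithmic depth on a fixed DCFL.

## 6. Conclusion

Open-loop stacks admit near-linear work and polylogarithmic depth, even in superposition. A black-box controller that reads the top forces the product of calls and rounds to be nearly quadratic. Parallel memories with feedback must therefore exploit the structure of their controllers, and finding useful structure of that kind is the natural next problem.

# A. Proof for Theorem 4.1

## A.1. Preliminaries: The Butterfly Lemma

Consider a network with $k=2^\kappa\ge2$ lanes and $2D$ consecutive *windows* of $\kappa$ stages each. Stage $i\in\{0,\dots,\kappa-1\}$ of a window pairs the lanes whose numbers differ only in bit $i$. Each pair has a *switch*, an independent uniform bit that says whether the two lanes are exchanged. The *path* is the trajectory that starts in lane $0$.

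Every stage is a permutation. Within a window, exactly one route joins any entry lane to any exit lane.

**Lemma A.1.** *Suppose an algorithm reads at most $R$ switches in $D$ rounds and finds the path's final lane with probability at least $0.6$. Then $R\ge kD/(40(1+\ln 2D))$.*

*Proof.* By averaging, we may assume the algorithm is deterministic.

*The whole path is often read.* If some switch on the path is never read, flip the first such switch. The algorithm receives the same answers, and the first unread path switch stays the same. The final lane changes, because the later stages are permutations. This pairs up such networks, and the algorithm errs on at least one member of each pair. So it reads every path switch with probability at least $0.2$.

*Later windows are rarely touched first.* Let $\tau_j$ be the first round in which a path switch of window $j$ is read, or $\infty$ if there is none. Call $j<j'$ an *inversion* if $\tau_{j'}\le\tau_j$ and $\tau_{j'}<\infty$. Let $R_{j'}$ be the number of switches read in window $j'$. We claim that
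$$\Pr[(j,j')\text{ is an inversion}]\le 2\,\mathbb E[R_{j'}]/k.\tag{4}$$

Let $N$ be the network and $Q$ its path's exit lane from window $j$. Obtain $N'$ by resampling the $\kappa$ path switches of window $j$. The pair $(N,N')$ can also be generated in reverse: draw $N'$ and $Q$ independently and uniformly, then overwrite the $\kappa$ switches on the route from the path's entry lane to $Q$ so that the path follows that route. Both procedures allow the same pairs, and both give each pair probability $1/k$ times the probability of one network. Hence $N'$ is uniform, and $Q$ is uniform and independent of $N'$.

The runs on $N$ and $N'$ read the same switches up to and including round $\tau_j$. The two networks agree after window $j$. So an inversion implies that the run on $N'$ reads a switch of window $j'$ on the trajectory of $Q$. Given $N'$, this trajectory meets each switch of that window with probability $2/k$. This proves (4).

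*Few rounds force many inversions.* Give an inversion $(j,j')$ weight $1/(j'-j)$. The *load* of an index is the total weight of the inversions containing it. Suppose every path switch is read, so all $\tau_j$ lie in $\{1,\dots,D\}$.

If $\tau_j=\tau_{j'}$, then $(j,j')$ is an inversion, and every index between them forms an inversion with one of the two. Their loads therefore sum to more than $1$. Thus each of the $D$ values is taken by at most one index of load at most $1/2$. At least $D$ indices have load above $1/2$, so the total weight is at least $D/4$.

Taking expectations and using (4) gives $0.2\cdot D/4\le(2/k)(1+\ln2D)R$. $\square$

## A.2. Constructive Proof

**Upper Bound** Let $m=\lceil n/D\rceil$ and process $m$ steps per round. During these steps the top is $\bot$, one of the current top $m$ elements, or one of the $m$ new tokens. Evaluate $f$ on each new token paired with each candidate. This determines the next $m$ steps, and uses at most $n(2m+1)\le5n^2/D$ calls in total.

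**Representation** Let $k=2^\kappa$ be the largest power of two with $k\le n/(152D)$, and put $c=\lceil k/\kappa\rceil$. Take a random network as above. For each stage and lane, draw $c$ bits, called *shares*, uniformly subject to their sum modulo 2 being that lane's switch.

We encode the path as a process $y_t=y_{t-1}+g(t,y_{t-1})$ on the integers, with $y_0=0$ and $|g|\le4$. Write $y=4a+q$ with $q\in\{0,1,2,3\}$, where $a$ is the lane. A stage for bit $i$ consists of the following steps, with $g=0$ in all unspecified cases:

1. For each $e=1,\dots,c$, one step that replaces $q\in\{0,1\}$ by its sum modulo 2 with share $e$ of lane $a$.
2. One step that changes $q=1$ to $q=2$ if bit $i$ of $a$ is $0$, and to $q=3$ otherwise.
3. $2^i$ steps, each with $g=4$ if $q=2$ and $g=-4$ if $q=3$.
4. One step with $g=-q$.

A stage entered at $4a$ is left at $4a'$, where $a'$ is the lane chosen by the switch. A window takes at most $\kappa(c+2)+k\le4k$ steps. The process therefore has $T\le8kD$ steps, and each value of $g$ depends on at most one share.

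**Dynamics** Put $s_t=y_t+4t$. Then $s_t=s_{t-1}+\Delta(t,s_{t-1})$, where
$$\Delta(t,s)=4+g(t,s-4(t-1))\in\{0,\dots,8\}.$$
The input consists of distinct tokens. It begins with *base tokens* $u_{8T},\dots,u_0$, which the controller always pushes. Each step $t$ then has ten *clock tokens*, numbered $e=1,\dots,10$:

- For $e\le9$, if the top is a base token $u_j$, pop if $e\le\Delta(t,j-e+1)$ and push otherwise.
- For $e\le9$, if the top is not a base token, do nothing.
- For $e=10$, pop.

Suppose step $t$ starts with $u_s$ on top. The stack pops $\Delta(t,s)$ base tokens, waits under a clock token, and finally removes that token. So $u_{s_t}$ is on top after step $t$, and the final top identifies the final lane. The input has $18T+1\le152kD\le n$ tokens, and we pad it with no-op tokens. Each value of $f$ depends on at most one share.

**Correctness** We turn a $(W,D)$-algorithm into an algorithm for the network. Answer each newly requested share with a random bit, with one exception. When a round completes all $c$ shares of some lane at some stage, read the switch in that round and choose the last share to give the right sum.

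This reproduces the distribution of answers exactly and reads at most $W/c$ switches. By Lemma A.1, success probability $0.6$ on the random controller requires
$$W\ge\frac{k^2D}{40\,\kappa\,(1+\ln2D)}.\tag{5}$$
Since $k>n/(304D)$, part 2 follows.

**Advice** We use the multi-instance method (see Chung, Guo, Liu & Qian, 2020). Suppose (5) fails, so in particular $W\le n^2$. Take $Z=2000Sn^2$ disjoint copies of the $n$ tokens, with independent random controllers. Pairs that mix copies map to no-op.

Run the algorithm, with fresh coins each time, on $r=10S$ copies chosen independently and uniformly. With the true advice, all runs succeed with probability at least $(2/3)^r$.

Now fix an advice string instead. After each run, reveal the controllers of its own copy and of every copy it queried. At most $r(n^2+1)\le Z/100$ copies are ever revealed. On an unrevealed copy, the conditional success probability is below $0.6$, because (5) fails. So all runs succeed with probability at most $0.61^r$.

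A union bound over advice strings gives $(2/3)^{10S}\le2^S\,0.61^{10S}$, which is false. $\square$

# B. Proof for Theorem 4.4

## B.1. Preliminaries: The Near-Miss Lemma

**Lemma B.1.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/4$, let $h\ge2$ be even, and let $Y$ be a sum of independent $\{-1,0,1\}$-valued variables with variance $\sigma^2\ge Ch^2\ln(1/\delta)$. Then for every integer $x$,*
$$\Pr[0<x+Y\le h]\le2\Pr[x+Y\le0]+\delta.$$

*Proof.* A summand with probabilities $p_1\ge p_2\ge p_3$ has variance at most $4(p_2+p_3)\le8p_2$. We can generate it so that, with probability $2p_2$, it is a fair coin between its two likeliest values. Those values differ by a gap of $1$ or $2$.

For one gap $g$, the expected number of coins with that gap is at least $\sigma^2/8$. By the Chernoff bound, their number $M$ is at least $\sigma^2/16$ except with probability $\delta/2$. Condition on which summands are such coins and on the values of all the others. Then $Y=y+gZ$ with $Z\sim\mathrm{Bin}(M,1/2)$.

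Put $u=\sqrt{M\ln(1/\delta)}$. By Hoeffding's inequality, $\Pr[Z<M/2-u]\le\delta^2\le\delta/2$. For large $C$ we have $h+1\le u$ and $u/M\le4/(h\sqrt C)$. Hence for $M/2-u-h\le z\le M$,
$$\frac{\Pr[Z=z]}{\Pr[Z=z-1]}=\frac{M-z+1}{z}\le1+O(u/M)\le2^{1/h}.$$
So $\Pr[Z=z]\le2\Pr[Z=z-h/g]$ whenever $z\ge M/2-u$. Lowering $Z$ by $h/g$ sends every value of $x+Y$ in $(0,h]$ to a nonpositive value. Summing over $z$ proves the lemma. $\square$

## B.2. Constructive Proof

Let $\delta=(\varepsilon/2n)^{C'}$ for a large constant $C'$, so that $\ln(1/\delta)=O(\ell)$.

**Reduction to One Interval** The readings in a time interval $I$ depend on the earlier stack only through its top $|I|+1$ cells. Split $I$ into halves, the first of length $m=\lceil|I|/2\rceil$. Compute the cells that the second half needs, at most $m+1$ of them, and recurse on both halves in parallel. At a leaf, apply (1).

It thus suffices to advance the top $m+1$ cells through $m$ steps, with work $O(md\ell^7)$ and depth $O(\ell^6)$.

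Renumber these steps in the order in which the particle crosses them. It starts at a height $X_0\le m+1$ and follows $X_t=X_0+\xi_1+\dots+\xi_t$. It collects $\mathbf v_t$ when it first reaches $0$, or the given cell at height $X_m$ if it survives.

By Bernstein's inequality and a union bound, there is $\lambda=O(\ell)$, with $\lambda\ge1$, such that the following event $G$ has probability at least $1-\delta$. For every interval $I$ of steps,
$$\Big|\sum_{t\in I}(\xi_t-\mathbb E\xi_t)\Big|\le\lambda\max(1,\sigma_I),\qquad\text{where }\sigma_I^2=\sum_{t\in I}\operatorname{Var}\xi_t.$$

**Representation** Group the steps into *segments* by the value of $\lfloor\frac12\sum_{t'<t}\operatorname{Var}\xi_{t'}\rfloor$. Each segment has variance at most $3$, and each but the last has variance at least $1$.

Aligned groups of $2^k$ segments form the *blocks* of level $k$, the last group possibly being incomplete. The blocks form a tree with $O(\ell)$ levels. Each level-$k$ block has variance at most $3\cdot2^k$, and each but the last has variance at least $2^k$. For every block $B$ we precompute:

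- the distribution of $\sum_{t\in B}\xi_t$, by FFT polynomial products;
- $\operatorname{dip}(B)$, the largest expected descent over a prefix of $B$, the empty prefix included.

For every segment we also compute a table, bottom-up over a balanced subdivision. For an interval $I$, let $K_I(i,j)$ be the probability of surviving from height $i$ to height $j$, and let $b_I(i)$ be the expected reward collected inside $I$. If $I$ consists of $I'$ followed by $I''$, then
$$K_I=K_{I'}K_{I''},\qquad b_I=b_{I'}+K_{I'}b_{I''}.$$
After each product, delete the entries with $|j-i-\sum_{t\in I}\mathbb E\xi_t|>2\lambda$. Deletion kills the particle without reward, and never occurs on $G$.

Each row now has $O(\ell)$ entries. Rows with $i>|I|$ are shifts of one another and collect no reward, so $|I|+1$ rows suffice. All precomputation takes work $O(md\ell^3)$ and depth $O(\ell^2)$.

**Dynamics** We define an accelerated walk. Its state $(B,i)$ means that the particle is about to enter $B$ at height $i$. Let $\operatorname{next}(B)$ be the following sibling of $B$ if there is one, and $\operatorname{next}(\operatorname{parent}(B))$ otherwise. After the root comes a terminal state, which collects the given cell.

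Put $w_k=2\lambda2^{k/2}$. The walk starts at the root and moves as follows:

1. **Step.** If $B$ is a segment, cross it using its table and continue at $\operatorname{next}(B)$.
2. **Jump.** If $B$ has level $k\ge1$ and $i>\min(|B|,\operatorname{dip}(B)+w_k)$, go to $(\operatorname{next}(B),\,i+\sum_{t\in B}\xi_t)$.
3. **Split.** Otherwise, go to the first child of $B$ at the same height.

On $G$ the particle never touches $0$ during a jump, so the accelerated walk collects the true reward.

The children of a block $P$ are visited only after a split at height at most $|P|$. They therefore need only the heights $1,\dots,2|P|$. We kill any particle that leaves the allowed range, which cannot happen on $G$.

Start with value zero at all states. In a *sweep*, update every state simultaneously to its expected one-move reward plus the expected value of its successor. After $R$ sweeps, each state holds the expected reward of its first $R$ moves. The jumps from one block form a single convolution, and its steps form a banded product. So a sweep takes work $O(md\ell^2)$ and depth $O(\ell)$.

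**Correctness** We show that $R=O(\ell^5)$ sweeps suffice. Every visited block other than the root is a child of a split block, so it is enough to count splits.

Fix a level $k$ with blocks $B_1,B_2,\dots$. Let $\tau_j$ be a time at which $\operatorname{dip}(B_j)$ is attained, and let $h=2\lceil w_k\rceil$. On $G$, a split at $B_j$ implies that $X_{\tau_j}\le2w_k\le h$ and that $X_{\tau_{j'}}>0$ for all $j'<j$. Call $j$ a *near miss* if $0<X_{\tau_j}\le h$, and a *hit* if $X_{\tau_j}\le0$. The number of splits at this level is then at most one plus the number of near misses before the first hit.

Between $\tau_j$ and $\tau_{j+q}$ the variance is at least $(q-1)2^k$. Since $h^2=O(\ell^22^k)$, Lemma B.1 applies to this increment for some $q=O(\ell^3)$.

Restrict attention to one residue class modulo $q$, and condition on the walk up to any time $\tau_j$ in the class. Let $A$ be the probability that the next near miss or hit in the class is a near miss, and let $A'$ be the probability that it is a hit. Summing Lemma B.1 over the index at which this event occurs gives $A\le2A'+n\delta$. Since $A+A'\le1$, we get $A\le3/4$.

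So, except with probability $\delta$, the class has $O(\ell)$ near misses before its first hit. Summing over $O(\ell^3)$ classes and $O(\ell)$ levels gives $O(\ell^5)$ splits.

The particle of any reading crosses $O(\ell)$ disjoint intervals of the recursion. For large $C'$, a union bound shows that it collects the same token as the true particle except with probability $\varepsilon/2$. Rewards lie in $[-1,1]^d$, so the error is at most $\varepsilon$.

**Gradients** Freeze the segments, thresholds and deleted entries. The algorithm is then an arithmetic circuit. For any action distributions it outputs $\mathbb E[\Phi_t(\xi)]$, where $\Phi_t(\xi)$ selects one of $0,\mathbf v_1,\dots,\mathbf v_n$.

The derivative with respect to the logit of action $a$ at time $j$ is $\mathbb E[\Phi_t(\xi)(\mathbf 1[\text{action }j\text{ is }a]-\alpha_j^a)]$. The derivative with respect to $\mathbf v_j$ is the probability of selecting $j$, times the identity. The same formulas hold for the true particle, so every Jacobian entry has error at most $\varepsilon$.

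Reverse-mode differentiation preserves work up to a constant. It multiplies depth by at most the logarithm of the circuit size. $\square$

# C. Proof for Theorem 4.6

## C.1. Preliminaries: The Moving Basis Lemma

A *tape cascade* consists of layers of $H$ heads. Each head has a register and its own tape, an infinite path with one cell on each edge. Registers and cells hold $b\ge\log_2(2n+1)$ bits and start at zero. The *width* is $w=Hb$.

At step $t$, a head's *context* consists of $t$, the current letter, and the updated registers of all lower layers. The head moves by $-1$, $0$ or $1$ as a function of its context alone. It then rewrites its register and the crossed cell, if any, as an arbitrary function of their contents and the context. The answer is a function of the last letter and the final registers.

**Lemma C.1.** *If an $L$-layer DeltaStack network robustly decides a language on words of length $n$, then a tape cascade with $4L$ layers and width $O(Hd^2(p+\log nd))$ decides it on those words.*

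*Proof.* For each DeltaStack layer we use four cascade layers. In order, they hold the last four hidden vectors, the exact pointers $\pi_{t-1},\pi_t$, the stack $\mathbf J_t$, and the memory $\mathbf S_t$. Only the stack needs a moving head. We store it in a basis akin to the Givens representation of semiseparable matrices (Vandebril et al., 2005).

Let $e_0,\dots,e_{s-1}$ be the standard basis. Define unit vectors
$$l_h\propto\sum_{i\le h}e^{\gamma i}e_i,\qquad r_h\propto\sum_{i\ge h}e^{-\gamma i}e_i.$$
Let $l'_i$ be a unit vector in $\operatorname{span}(l_i,e_{i+1})$ orthogonal to $l_{i+1}$. Let $r'_i$ be a unit vector in $\operatorname{span}(e_{i+1},r_{i+2})$ orthogonal to $r_{i+1}$. By induction from the two ends, for $0\le h\le s-2$ the list
$$l'_0,\dots,l'_{h-1},\ l_h,\ r_{h+1},\ r'_h,\dots,r'_{s-3}$$
is an orthonormal basis. Passing from $h$ to $h+1$ only replaces $(l_h,r_{h+1},r'_h)$ by $(l'_h,l_{h+1},r_{h+2})$. Both triples span $\operatorname{span}(l_h,e_{h+1},r_{h+2})$.

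Place the head at $h=\lfloor\pi_t\rfloor$, clipped to $[0,s-2]$. It moves by at most one per step, and $\phi_t\in\operatorname{span}(l_h,r_{h+1})$. Keep $\mathbf Jl_h$, $\mathbf Jr_{h+1}$ and the previous reading in the register. On edge $\{i,i+1\}$ keep $\mathbf Jl'_i$ if $i<h$, and $\mathbf Jr'_i$ otherwise. Erasing, writing and reading now involve only the register. A move is an orthogonal map on the register and the crossed cell.

The linear parts of (2) and (3) do not increase the Frobenius norm. Rounding each updated number to a multiple of $\eta$ therefore changes the head outputs by at most $2^p\operatorname{poly}(n,d)\,\eta$. All stored numbers are at most $2^p\operatorname{poly}(n,d)$ in magnitude. So $O(p+\log nd)$ bits per number keep the error below $2^{-p}$, which the network tolerates. $\square$

## C.2. Constructive Proof

We show that a cascade with $L$ layers and width $w$ fails whenever
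$$n\ge(200wL^2)^{2L+4}.\tag{6}$$
Since $w\ge\log_2 n$, this gives $L=\Omega(\log n/\log w)$. The theorem then follows from Lemma C.1.

**Representation** Let $\lambda=100wL$, and let $K=2^\kappa$ be the least power of two with $K\ge(\lambda L)^2$. Then $\kappa\lambda L\le K$. Put $m_L=K^2$ and $m_{j-1}=(K+\kappa\lambda)m_j$.

Our words have blocks $0,\dots,L+1$. Block $0$ pushes $m_0$ bits. Write $U_j$ for the top $m_j$ bits of $\mathcal A$'s stack after block $j$.

For $1\le j\le L$, block $j$ encodes a vector $x=(x_1,\dots,x_\kappa)$ with $x_e\in\{0,1\}^{\lambda m_j}$. For each $e$ in turn it contains:

1. the letter `z`;
2. $\lambda m_j$ letters spelling $x_e$, with `x` for 1 and `d` for 0;
3. $2^{e-1}m_j$ copies of `c`.

The block has length at most $m_{j-1}$. View $U_{j-1}$ as $\kappa\lambda m_j$ bits followed by $K$ *pieces* of length $m_j$. Then $U_j$ is piece number $i(U_{j-1},x)$, whose binary digits are the $\kappa$ inner products that $\mathcal A$ computes.

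Block $L+1$ is `z` followed by $m_L$ letters from {`d`, `x`}, and can test any bit of $U_L$. At most $2m_j$ letters follow block $j$. The total length is at most $3m_0\le(2K)^{L+2}\le n$ by (6), and we pad with leading `z`s.

**Selection** Fix $j$ and write $m=m_j$. Let $\mathcal Y$ be a set of vectors $x$ of density at least $2^{-w}$. Call $U$ *exceptional* if $\Pr_{x\in\mathcal Y}[i(U,x)=i]<1/(2K)$ for some $i$. We claim that the fraction of exceptional $U$ is at most
$$4K^4\,2^{w-\lambda m}.\tag{7}$$

For fixed $i$, the event $i(U,x)=i$ prescribes $\langle u_e,x_e\rangle$ modulo 2 for each $e$, where the $u_e$ are fixed disjoint substrings of $U$. Its probability is $1/K$ times a signed sum, over $E\subseteq\{1,\dots,\kappa\}$, of the biases on $\mathcal Y$ of the characters $(-1)^{\sum_{e\in E}\langle u_e,x_e\rangle}$. The empty set contributes $1$.

So for exceptional $U$, some $i$ and some nonempty $E$ give a bias above $1/(2K)$ in absolute value. By Parseval's identity, at most $4K^22^w$ characters have such a bias. For each of the at most $K^2$ pairs $(i,E)$, a given character arises from at most a $2^{-\lambda m}$ fraction of the $U$. This proves (7).

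**Dynamics** A layer's *snapshot* after block $j$ consists of each head's register and the cells within distance $2m_j$ of it, indexed relative to the head. The snapshots of layers $1,\dots,j$ and the remaining letters determine all later registers of those layers.

Set $\theta_0=0$ and $\theta_j=(1+1/L)\theta_{j-1}+12w/K$, so that $\theta_j\le36wL/K<1/2$ for $j\le L$. We construct sets $\mathcal P_j$ of prefixes ending with block $j$ such that:

- their strings $U_j$ are distinct;
- their snapshots agree in layers $1,\dots,j$;
- $|\mathcal P_j|\ge2^{(1-\theta_j)m_j}$.

For $\mathcal P_0$, take all choices of block $0$. Now suppose $\mathcal P_{j-1}$ is given, and append the block for $x$. The registers of layers below $j$ during this block depend only on $x$. So do their snapshots after it, because $m_{j-1}+2m\le2m_{j-1}$. Consequently, the moves of the layer-$j$ heads depend only on $x$. We restrict the inputs in four steps.

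1. *Fix where the heads end.* Their net displacements take at most $(2n+1)^H\le2^w$ values. Let $\mathcal Y$ be the set of $x$ giving the most common value.

2. *Fix what is stored there.* Consider, at the start of block $j$, the layer-$j$ registers and the cells within distance $3m$ of each head's end position. These are at most $7wm$ bits, and they depend only on the prefix. Keep the prefixes with the most common value, then discard those whose $U_{j-1}$ is exceptional for $\mathcal Y$. Put $\Delta=\theta_{j-1}m_{j-1}+7wm+1$. Since $\Delta\le80wLm$, the quantity (7) is at most $2^{-\Delta}$. The remaining strings $U_{j-1}$ therefore have density at least $2^{1-\Delta}-2^{-\Delta}=2^{-\Delta}$.

3. *Select a varied piece.* A set is contained in the product of its projections, so some piece $i$ takes at least $2^{m-\Delta/K}$ values. Keep one prefix for each value. By averaging, some $x\in\mathcal Y$ selects piece $i$ for at least a $1/(2K)$ fraction of them. Fix this $x$ and keep those prefixes.

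4. *Fix the crossings.* The layer-$j$ trajectories are now fixed. On each side of a head's end position, choose a vertex at distance between $2m$ and $3m$ that the head enters at most $m_{j-1}/m\le2K$ times. Record the register whenever the head arrives at one of these two vertices from outside the interval between them. Over all heads, this is at most $4Kw$ bits. Keep the prefixes with the most common record.

The data from steps 2 and 4 determine everything a head does inside its interval, so the layer-$j$ snapshots agree. Let $\mathcal P_j$ consist of the remaining prefixes, each followed by the block for $x$. Their strings $U_j$ are distinct by step 3. Using $m\ge K^2$ and $m_{j-1}\le(1+1/L)Km$,
$$\log_2|\mathcal P_j|\ \ge\ m-\Delta/K-\kappa-1-4Kw\ \ge\ (1-\theta_j)m.$$

**Correctness** The set $\mathcal P_L$ contains two prefixes with equal snapshots in every layer and different strings $U_L$. Let block $L+1$ test a bit on which those strings differ. The cascade gives the same answer on both words, while $\mathcal A$ accepts exactly one. $\square$
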